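# One PMU per Six Generators: The Critical Coverage for Learning Power Transmission Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many PMUs are needed to reconstruct the entire dynamic state matrix of a transmission grid, unmeasured generators included, from ambient fluctuations alone. The model is the linearized swing dynamics of a Kron-reduced network driven by independent white Gaussian noise, with all parameters unknown. For almost every such grid with at least sixty generators, the critical coverage is exactly one sixth. At or below it, a continuum of different grids produces identically distributed measurements. Above it only finitely many grids do. One further PMU makes the grid unique, and a moment estimator then converges at the parametric rate. By comparison, the response to active probing of the measured generators determines the grid only at a coverage of one half.

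## I. Introduction

Stability assessment and control of a transmission grid rest on a dynamic model, which operators would like to check against data. Lokhov et al. [1] showed that if every generator carries a Phasor Measurement Unit (PMU), the dynamic state matrix can be learned from ambient fluctuations with no prior knowledge of its parameters; see also [2]. Actual coverage is partial, and [1] left the analysis of that case open. This paper asks how many generators must be measured before the data determine the whole matrix, including the inertia, damping and couplings of the generators that are never seen.

Most work on partial observation targets the measured part of the system. This is the aim of the sparse plus low-rank methods in [1], [3], [4] and of the spectral factorization approach in [5]. Geiger et al. [6] identify the measured block of an autoregression under non-Gaussian noise when hidden variables do not outnumber measured ones. Hidden nodes can be recovered in radial networks [7], or when the topology and the inputs are known [8]. Closest to our question, Vu, Lokhov and Vuffray [9] treat symmetric first-order dynamics with isotropic noise, where the hidden block is determined at best up to a rotation.

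We show that unequal damping and unequal noise levels remove such ambiguities once more than one generator in six is measured, and not before. Hidden generators may thus outnumber measured ones almost five to one in a fully connected network. Along the way we show that about $\sqrt{2N}$ PMUs among $N$ generators determine the measured block and the frequency response between PMUs. The cross-correlation method of [10] obtains this response by assuming that damping and noise intensity are both proportional to inertia; we need neither assumption.

Section II sets up the problem. Section III states the threshold, gives an estimator and treats two variants. Section IV works through examples, and Section V discusses limitations and open questions. All proofs are in the appendices.

## II. Problem formulation

A *grid* consists of $N$ generators with inertias $M_i>0$, dampings $D_i>0$ and noise levels $\sigma_i>0$, joined by susceptances $\beta_{ij}=\beta_{ji}\ge0$ that form a connected graph. Let $L$ be its weighted Laplacian, and let $M$, $D$, $S$ be diagonal with entries $M_i$, $D_i$, $\sigma_i^2$. As in [1], the angle deviations obey

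$$M\ddot\delta+D\dot\delta+L\delta=\delta P, \tag{1}$$

where $\delta P$ is white Gaussian noise of intensity $S$. The object to be learned is

$$A_d=\begin{bmatrix}0&I\\-M^{-1}L&-M^{-1}D\end{bmatrix}. \tag{2}$$

Kron reduction couples any two generators joined by a path of eliminated buses [11], so we impose no sparsity. "Almost every grid" refers to Lebesgue measure on the positive values of all $M_i,D_i,\sigma_i,\beta_{ij}$.

PMUs are placed on $\mathcal O=\{1,\dots,k\}$, with $k\ge1$. The remaining set $\mathcal H$ of $h=N-k$ generators is hidden. Let $C$ select the coordinates in $\mathcal O$, put $H(s)=Ms^2+Ds+L$, and define

$$G(s)=CH(s)^{-1}C^\top,\qquad \Phi(s)=CH(s)^{-1}SH(-s)^{-1}C^\top. \tag{3}$$

The *response* $G$ is what one would measure by injecting known signals at the PMU locations and averaging out the noise. The *spectrum* $\Phi$ describes ambient data. In the steady state, the measured frequencies $C\dot\delta$ form a centered Gaussian process with spectral density $\nu^2\Phi(\mathrm i\nu)$. Their joint law with the measured angle differences is also determined by $\Phi$. Two grids are therefore indistinguishable from ambient data exactly when they have the same $\Phi$.

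The scaling $(M,D,L,S)\mapsto(cM,cD,cL,c^2S)$ changes neither $\Phi$ nor $A_d$. Two grids are *equivalent* if they differ by such a scaling and a relabeling of hidden generators. A grid is *identifiable* if every grid with at most $N$ generators and the same $\Phi$ is equivalent to it. The competing grid need not be generic or fully connected. Some bound on its size is necessary, since splitting a hidden generator into two identical halves leaves $\Phi$ unchanged.

## III. Identifiability and estimators

### A. The coverage threshold

**Theorem 1 (Critical PMU coverage).** *The following hold for almost every grid with $N$ generators, of which $k$ are measured.*

*(a) If $k\le N/6$, the grid lies in a smooth family of dimension at least $(N-2k)(N-6k+1)/2$ whose members have the same $\Phi$, the same $G$, and pairwise different $A_d$.*

*(b) If $k>N/6$ and $N\le k(k+1)/2$, only finitely many inequivalent grids with at most $N$ generators have the same $\Phi$.*

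*(c) If $k\ge N/6+1$ and $N\le k(k+1)/2$, the grid is identifiable.*

*For $N\ge60$, the condition $N\le k(k+1)/2$ in (b) and (c) is automatic.*

*Proof:* See Appendix A.

Part (a) applies to every algorithm and every observation time, even if probing at the PMU locations is allowed. Part (c) leads to an estimator. Suppose that we record $y_t=C\dot\delta(t\Delta t)+e_t$ for $t=1,\dots,T$ in the steady state. The measurement errors $e_t$ are i.i.d. centered Gaussian vectors of unknown covariance, independent of $\delta$.

Let $\theta$ list the grid parameters, normalized by $M_1=1$. For $n\ge1$, the matrix $\Sigma_n(\theta)=\mathbb E[y_{t+n}y_t^\top]$ does not depend on the error covariance. Let $\Theta$ be a compact set of positive parameter vectors on which all eigenvalues of $A_d$ satisfy the Nyquist condition $|\operatorname{Im}\lambda|<\pi/\Delta t$. Define

$$\widehat\theta\in\operatorname*{argmin}_{\theta\in\Theta}\sum_{n=1}^{4N}\big\|\widehat\Sigma_n-\Sigma_n(\theta)\big\|_{\rm F}^2,\qquad \widehat\Sigma_n=\frac1{T-n}\sum_{t=1}^{T-n}y_{t+n}y_t^\top. \tag{4}$$

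**Corollary 2 (Reconstruction error).** *Under the conditions of Theorem 1(c), for almost every true $\theta\in\Theta$ there is a finite $c=c(\theta,\Theta,\Delta t,\operatorname{Cov}e_t)$ with the following property. For all $T\ge8N$ and $\epsilon>0$, with probability at least $1-\epsilon$ and after a relabeling of hidden generators,*

$$\|A_d(\widehat\theta)-A_d(\theta)\|_{\rm F}\le\frac{c}{\epsilon\sqrt T}.$$

*Proof:* See Appendix B.

The dependence on $T$ and $\epsilon$ is the one obtained in [1] under full coverage.

Theorem 1 rests on two propositions. The first recovers the response from ambient data. The spectrum reveals each mode shape only up to a factor, and we fix these factors from the decay of $G$ at high frequency. The first of the decay constraints is known in modal analysis as the properness condition [12].

**Proposition 3 (Response from ambient data).** *Let $N\le k(k+1)/2$. For almost every grid, any grid with at most $N$ generators and the same $\Phi$ has exactly $N$ generators and, after scaling, the same $G$.*

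*Proof:* See Appendix C.

To isolate the hidden part, set

$$K=M_{\mathcal H}^{-1/2}L_{\mathcal{HH}}M_{\mathcal H}^{-1/2},\quad \Gamma=M_{\mathcal H}^{-1}D_{\mathcal H},\quad Q=M_{\mathcal H}^{-1}S_{\mathcal H},\quad F=-M_{\mathcal H}^{-1/2}L_{\mathcal{HO}}. \tag{5}$$

With $\chi(s)=(s^2I+s\Gamma+K)^{-1}$, define

$$Y(s)=F^\top\chi(s)F,\qquad R(s)=F^\top\chi(s)Q\chi(-s)F. \tag{6}$$

Block elimination in (3) gives

$$G(s)^{-1}=H_{\mathcal{OO}}(s)-Y(s),\qquad G(s)^{-1}\Phi(s)G(-s)^{-1}=S_{\mathcal O}+R(s). \tag{7}$$

Since $Y$ and $R$ vanish at infinity, knowing $(G,\Phi)$ is the same as knowing $(H_{\mathcal{OO}},S_{\mathcal O},Y,R)$. In particular, Proposition 3 already identifies the measured block of $A_d$.

Let $\eta=(K,\Gamma,Q,F)$ range over the vector space in which $K$ is symmetric, $\Gamma$ and $Q$ are diagonal, and $F$ is $h\times k$. Write $\Psi_k(\eta)=(Y,R)$. We regard $\Psi_k$ as a polynomial map by recording the first $8h$ coefficients of the expansions in $1/s$. The denominators in (6) have degree at most $4h$, so these coefficients detect any nonzero difference or first variation.

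**Proposition 4 (Rank of the hidden map).** *If $h\le5k-1$, the differential of $\Psi_k$ is injective almost everywhere. If $h\ge5k$, its kernel has dimension at least $(h-k)(h-5k+1)/2$ everywhere.*

*Proof:* See Appendix D.

The proof turns the linearized equations into equilibrium conditions for stresses on a planar bar framework, with one joint per hidden generator. The decisive case is the complete bipartite framework on $5+5$ joints. Stresses of such frameworks were studied in [13], and our use of special positions follows a standard technique in rigidity theory [14]. No result from either is needed. The passage from (b) to (c) adapts the principle that one more generic measurement turns finitely many solutions into one [15]. Here the additional PMU also brings new unknowns.

### B. Extensions

The value $1/6$ depends on two kinds of heterogeneity: in the ratios $\sigma_i^2/D_i$ and in the ratios $D_i/M_i$. Losing either one raises the threshold.

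**Proposition 5 (Probing and uniform damping).**

*(i) For almost every grid, if $k\ge N/2$ then $G$ determines $A_d$ up to relabeling among grids with at most $N$ generators. If $k\le N/2-1$, a continuum of different $A_d$ share the same $G$.*

*(ii) Restrict both the true and the competing grids to those with $D$ proportional to $M$. If $k\ge N/3$ and $N\ge19$, almost every such grid is identifiable. If $k<N/3$, almost every such grid shares its $\Phi$ with a continuum of different $A_d$.*

*Proof:* See Appendix E.

The families in (i) are related to the known isospectral families of damped structures [16]. If $S=2D$, the identity $H(s)-H(-s)=2sD$ gives

$$\Phi(s)=\big(G(-s)-G(s)\big)/s. \tag{8}$$

Thus when $S$ is proportional to $D$, ambient data say no more about $A_d$ than probing does. If $D$ and $S$ are both proportional to $M$, every small rotation $(K,F)\mapsto(WKW^\top,WF)$ preserves $\Phi$. This is the analogue of the ambiguity in [9].

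## IV. Case study

The table evaluates the results for generic grids of several sizes. The first row has the size of the test system in [1]. The entries are numbers of PMUs and come from the statements above, not from simulation.

| $N$ | Too few, Thm. 1(a) | Enough, Thm. 1(c) | Enough for $G$, Prop. 3 | Enough by probing, Prop. 5(i) |
|---|---|---|---|---|
| 10 | 1 | 4 | 4 | 5 |
| 60 | 10 | 11 | 11 | 30 |
| 100 | 16 | 18 | 14 | 50 |
| 600 | 100 | 101 | 35 | 300 |

For sixty generators, ten PMUs leave at least twenty parameters undetermined, while eleven leave none.

A small example shows what the noise adds to the response. Connect one measured generator by susceptances $3$ and $4$ to two hidden generators of unit inertia and damping, and join these two by a unit susceptance. Then $F=(3,4)^\top$. With $u=s^2+s$ and $m=(1,1)^\top$,

$$\chi(s)F=\frac{uF+19m}{u^2+9u+19}.$$

Every small rotation $W$ gives another grid with the same $G$. The function $R$, however, reveals $F^\top QF$, $F^\top Qm$ and $m^\top Qm$, and hence the whole quadratic form $Q$. The rotated grid, with diagonal noise matrix $Q'$, reproduces $R$ only if $W^\top Q'W=Q$. If the two hidden noise levels differ, this forces $W=I$.

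## V. Discussion and conclusions

In the model of [1], ambient data determine the whole dynamic state matrix of a generic large grid at a coverage of one sixth, and no lower coverage suffices. Fluctuations at hidden generators are useful because they excite the network where probing signals cannot be applied.

The results concern generic parameters. They say nothing about a particular sparse network, where prior knowledge of the topology could lower the requirement. They also rely on a symmetric $L$ and on spatially independent white noise.

We do not bound the constant in Corollary 2 in terms of $N$, and it should be expected to be large near the degenerate cases of Section III-B. Problem (4) is not convex. An efficient algorithm near the threshold, with a bound on the observation time it needs, remains to be found.

Two smaller questions are also open. When six does not divide $N$, we prove finiteness but not uniqueness at the single value $k=\lceil N/6\rceil$. For $N<60$, the condition $N\le k(k+1)/2$ may not be sharp.

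## Appendix A: Proof of Theorem 1

If $N\ge60$ and $k>N/6$, then $k\ge11$, so $N<6k\le k(k+1)/2$. This proves the last assertion. The case $h=0$ is covered by Proposition 3, so assume $h\ge1$.

Since $L$ has zero row sums, the vector $m=M_{\mathcal H}^{1/2}\mathbf 1$ satisfies $Km=F\mathbf 1$, and $L_{\mathcal{OO}}\mathbf 1=Y(0)\mathbf 1$. Connectedness makes $K$ positive definite. A grid is therefore determined by $\eta$ and the *visible parameters* $M_a,D_a,\sigma_a,\beta_{ab}$, where $a,b\in\mathcal O$.

On grids with all $\beta_{ij}>0$ these are free smooth coordinates. Indeed, $\eta$ ranges over the open set where $K$ is positive definite with negative off-diagonal entries, and where $F$ and the diagonals of $\Gamma,Q$ are positive. For such $K$ the inverse has positive entries, so $m=K^{-1}F\mathbf 1$ is positive.

Outside a proper algebraic set, $\eta$ has the following properties:

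**(P)** The diagonal entries of $\Gamma$ are distinct, $Y_{11}$ has $2h$ distinct poles, and the linear map $Q\mapsto R_{11}$ is injective on diagonal matrices.

Each property fails only on an algebraic set, and all three hold when $K$ and $\Gamma$ are generic diagonal matrices and $F$ has no zero entry.

*Part (a).* Here $h\ge5k$. At almost every $\eta$ the rank of $d\Psi_k$ is maximal, hence locally constant. By Proposition 4 and the constant rank theorem, the fiber through $\eta$ is locally a manifold of dimension at least

$$(h-k)(h-5k+1)/2=(N-2k)(N-6k+1)/2.$$

Move along this fiber with the visible parameters fixed. Then $H_{\mathcal{OO}}$ is fixed, and by (7) so are $G$ and $\Phi$. The matrix $A_d$ and the fixed value $M_1$ determine $(M,D,L)$, hence $(K,\Gamma,F)$, and then $Q$ by (P). Distinct nearby points of the fiber thus have distinct $A_d$.

*Part (b).* Here $h\le5k-1$. By Proposition 3 and (7), a suitably scaled competing grid has the same $N$, the same visible parameters and the same value of $\Psi_k$. By the fiber dimension theorem, a polynomial map whose differential is injective somewhere has a finite fiber through every point outside a proper algebraic set. Proposition 4 completes the argument.

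*Part (c).* Here $h\le5(k-1)-1$. Split off the last column, $F=[F_0,f]$, and put $\eta_0=(K,\Gamma,Q,F_0)$. Fix $\eta_0$ satisfying (P) and having a finite fiber under $\Psi_{k-1}$. By Proposition 4, almost every $\eta_0$ qualifies. For each real $\eta_0'$ in that fiber, consider the linear subspace

$$V(\eta_0')=\{f\in\mathbb R^h:\ F_0^\top\chi f=F_0'^\top\chi' f'\text{ for some }f'\in\mathbb R^h\}.$$

There are finitely many such subspaces, so almost every $f$ avoids all the proper ones. The excluded pairs $(\eta_0,f)$ form a semialgebraic set, which is null by Fubini's theorem.

As in (b), a competing grid gives $\eta'=(\eta_0',f')$ with $\Psi_k(\eta')=\Psi_k(\eta)$. Then $\eta_0'$ lies in the finite fiber and $f\in V(\eta_0')$. Hence $V(\eta_0')=\mathbb R^h$, and there is a real matrix $W$ with

$$F_0^\top\chi(s)=F_0'^\top\chi'(s)W. \tag{A.1}$$

By (P), $\chi$ and $\chi'$ have the same $2h$ poles, each a simple root of the respective determinant. Their residues are symmetric of rank one, say $v_\lambda v_\lambda^\top$ and $v'_\lambda v_\lambda'^\top$. Since $Y'=Y$, we can choose signs so that $F_0^\top v_\lambda=F_0'^\top v'_\lambda\ne0$. The residues of (A.1) then give $v_\lambda=W^\top v'_\lambda$, so $\chi=W^\top\chi'W$. Expanding at infinity yields

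$$W^\top W=I,\qquad \Gamma'=W\Gamma W^\top,\qquad K'=WKW^\top. \tag{A.2}$$

Now (A.1) gives $F_0'=WF_0$. It also gives $F_0'^\top\chi'(f'-Wf)=0$, so $v_\lambda'^\top(f'-Wf)=0$ for all $\lambda$. Hence $\chi'(f'-Wf)=0$, and $F'=WF$.

Both $\Gamma$ and $\Gamma'$ are diagonal and $\Gamma$ has distinct entries, so $W$ is a signed permutation. Since $F>0$ and $F'\ge0$ entrywise, it is a permutation. Finally, (P) gives $Q'=WQW^\top$, so the grids are equivalent. ∎

## Appendix B: Proof of Corollary 2

Write $\Sigma=(\Sigma_1,\dots,\Sigma_{4N})$. At positive lags, the covariance of $C\dot\delta$ is an exponential polynomial whose exponents are among the $2N-1$ nonzero eigenvalues of $A_d$, counted with multiplicity. For two grids, the sampled difference of covariances therefore satisfies a linear recurrence of order at most $4N-2$.

If the two grids have the same $\Sigma$, this difference vanishes at all lags $n\Delta t$ with $n\ge1$. Under the Nyquist condition, distinct exponents have distinct values $e^{\lambda\Delta t}$, so the difference vanishes identically. Thus $\Sigma$ determines $\Phi$. By Theorem 1(c), it determines almost every $\theta$ in the open Nyquist region up to relabeling.

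The map $\Sigma$ is real analytic on the connected set of positive normalized parameters. If its differential were nowhere injective, the constant rank theorem would contradict the uniqueness just shown. The differential is therefore injective at almost every $\theta$, and by symmetry at the relabelings of $\theta$.

Use this injectivity near the relabelings, and uniqueness with compactness away from them. We obtain a constant $c_1$ such that

$$\min_\Pi\|\theta'-\Pi\theta\|\le c_1\|\Sigma(\theta')-\Sigma(\theta)\|\qquad\text{for all }\theta'\in\Theta,$$

where $\Pi$ runs over relabelings. By (4), $\|\Sigma(\widehat\theta)-\Sigma(\theta)\|\le2\|\widehat\Sigma-\Sigma(\theta)\|$. The Gaussian fourth-moment formula and the exponential decay of covariances give $\mathbb E\|\widehat\Sigma-\Sigma(\theta)\|^2\le c_2/T$. Since $A_d$ is Lipschitz on compact sets, Markov's inequality finishes the proof. ∎

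## Appendix C: Proof of Proposition 3

If $H(\lambda)v=0$ with $v\neq 0$, then $\lambda^2v^*Mv+\lambda v^*Dv+v^*Lv=0$. Hence $\operatorname{Re}\lambda<0$, unless $\lambda=0$ and $v\propto\mathbf 1$. The root $0$ of $\det H$ is simple because $\operatorname{Tr}(\operatorname{adj}(L)D)>0$.

Suppose all roots are simple. Write the residues of $H^{-1}$ as $v_\lambda v_\lambda^\top$ and put $\phi_\lambda=Cv_\lambda$. Then $G=\sum_\lambda\phi_\lambda\phi_\lambda^\top/(s-\lambda)$, and the residue of $\Phi$ at a root $\lambda\ne0$ is

$$\phi_\lambda\big(CH(-\lambda)^{-1}Sv_\lambda\big)^\top. \tag{C.1}$$

Call a rational matrix *admissible* if, at infinity, its diagonal entries are $O(s^{-2})$ and its other entries are $O(s^{-4})$. Every response is admissible because $M$ and $D$ are diagonal. Consider two conditions:

**(G1)** $\Phi$ has $2N-1$ distinct poles in the open left half-plane.

**(G2)** If $\sum_\lambda c_\lambda\phi_\lambda\phi_\lambda^\top/(s-\lambda)$ is admissible, then all $c_\lambda$ are equal.

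*The conditions suffice.* By (G1), the determinant $\det H'$ of a competing grid vanishes at these $2N-1$ poles and at $0$. So that grid has $N$ generators and the same simple roots. For $\lambda\ne0$, both $\phi_\lambda$ and $\phi'_\lambda$ span the column space of the nonzero matrix (C.1). For $\lambda=0$, both are nonzero multiples of $\mathbf 1$. Thus $G'$ has the form in (G2), and $G'=cG$. The leading coefficients show that $c>0$, and a scaling removes it.

*One example makes them generic.* Condition (G1) holds if $\det H$ has simple roots and some fixed linear combination of the entries of $C\operatorname{adj}H(s)\,S\operatorname{adj}H(-s)C^\top$ is coprime to $\det H(s)/s$. This asks that a discriminant and a resultant be nonzero. Any grid satisfying (G1) admits such a combination.

In (G2), write $c_\lambda=c(\lambda)$ for a polynomial $c$ of degree less than $2N$. Admissibility becomes a linear system for the coefficients of $c$. Its entries are expansion coefficients of $G$ at infinity, hence rational in the parameters. Constants always solve the system, and (G2) says that its rank is $2N-1$. It is therefore enough to find one grid satisfying both conditions, even with some $\beta_{ij}=0$.

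*The example.* Take the complete graph on $\mathcal O$ and subdivide $h$ of its edges, each by one hidden node. This is possible because $h\le k(k-1)/2$. Give the half-edges weight $\varepsilon$ and the undivided edges weight $\varepsilon^2$, and let $B_\varepsilon$ be the weighted adjacency matrix.

Choose $p_i(s)=s^2+\gamma_is+\kappa_i$ with distinct $\gamma_i>0$, with $\kappa_1=0$ and all other $\kappa_i>0$, and with $2N$ distinct roots in total. Let $\mu_\varepsilon$ be the least eigenvalue of $\operatorname{diag}(\kappa_i)-B_\varepsilon$. It tends to $0$ with $\varepsilon$, and by the Perron–Frobenius theorem it has a positive eigenvector $\psi$. Hence

$$H(s)=\operatorname{diag}(\psi)\,\big[\operatorname{diag}(p_i(s))-B_\varepsilon-\mu_\varepsilon I\big]\operatorname{diag}(\psi)$$

defines a grid. The outer factors do not affect (G2), so we omit them. As $\varepsilon\to0$,

$$G_{aa}\to\frac1{p_a},\qquad \varepsilon^{-2}G_{ab}\to\begin{cases}1/(p_ap_b)&\text{if }ab\text{ is undivided},\\ 1/(p_ap_jp_b)&\text{if }j\text{ subdivides }ab.\end{cases}$$

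The convergence is uniform on small circles around the limiting roots, so the residues converge too. It suffices to prove (G2) for the limits.

The diagonal entry $aa$ forces $c_\lambda$ to take a single value $c_a$ on the two roots of $p_a$. In the entry $ab$, subtract $c_b$ times the limit function. This removes the poles of $1/p_b$ and preserves the decay $O(s^{-4})$.

- If $ab$ is undivided, the remainder has denominator $p_a$, so it vanishes and $c_a=c_b$.
- If $j$ subdivides $ab$, the remainder is $\alpha/(p_ap_j)$ for a constant $\alpha$. Its residues give $c_a-c_b=\alpha p_b(\lambda)$ at both roots of $p_a$. These two values of $p_b$ differ because $\gamma_a\ne\gamma_b$. So $\alpha=0$, and $c_\lambda=c_b$ at all roots of $p_ap_j$.

Thus (G2) holds for small $\varepsilon$. Every limiting root is a pole of one of the limits, so every $\phi_\lambda$ is nonzero. Taking $S=2D$ and using (8) gives (G1). ∎

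## Appendix D: Proof of Proposition 4

Write $\gamma_i,q_i$ for the diagonal entries of $\Gamma,Q$, and $f_i\in\mathbb R^k$ for the rows of $F$, viewed as column vectors. Call $\eta$ *decoupled* if $K=\operatorname{diag}(\kappa_i)$, all $\kappa_i,\gamma_i,q_i$ are positive, all $f_i\ne0$, and the polynomials $p_i=s^2+\gamma_is+\kappa_i$ have $2h$ distinct roots. These roots lie in the open left half-plane.

### 1) Upper bound on the rank

Let $h\ge2k$. Take a decoupled point where every $f_i$ is a coordinate vector and each coordinate vector occurs at least twice. In a complex neighborhood of this point, the poles $\lambda$ of $\chi$ and the factors $v_\lambda$ of its residues $v_\lambda v_\lambda^\top$ can be chosen holomorphically. Put $y_\lambda=F^\top v_\lambda$ and $z_\lambda=F^\top\chi(-\lambda)Qv_\lambda$. Then

$$Y=\sum_\lambda\frac{y_\lambda y_\lambda^\top}{s-\lambda},\qquad R=\sum_\lambda\Big(\frac{y_\lambda z_\lambda^\top}{s-\lambda}-\frac{z_\lambda y_\lambda^\top}{s+\lambda}\Big).$$

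So $\Psi_k$ factors through the $2h+4hk$ numbers $(\lambda,y_\lambda,z_\lambda)$.

Let $Z_n=\sum_\lambda\lambda^ny_\lambda z_\lambda^\top$. The coefficient of $s^{-n-1}$ in $R$ is $Z_n-(-1)^nZ_n^\top$. Since $\chi=s^{-2}I-s^{-3}\Gamma+O(s^{-4})$ and $\Gamma Q=Q\Gamma$, we have $Y=O(s^{-2})$ and $R=s^{-4}F^\top QF+O(s^{-6})$. Therefore

$$\sum_\lambda y_\lambda y_\lambda^\top=0, \tag{D.1}$$

$$Z_1=-Z_1^\top,\qquad Z_n=Z_n^\top\quad(n=0,2,4). \tag{D.2}$$

These are $k(k+1)/2$ and $2k^2-k$ scalar equations, respectively.

Their differentials are independent at the chosen point. The $y_\lambda$ span $\mathbb C^k$, so (D.1), which involves only $y$, has full rank in $y$. Next, a nonzero polynomial in the span of $1,s,s^2,s^4$ cannot have four roots in the open left half-plane, since four roots would sum to zero. Hence the vectors $(y_\lambda,\lambda y_\lambda,\lambda^2y_\lambda,\lambda^4y_\lambda)$ span $\mathbb C^{4k}$. Varying $z$ thus varies $(Z_0,Z_1,Z_2,Z_4)$ freely, so (D.2) has full rank in $z$.

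It follows that $\operatorname{rank}d\Psi_k\le2h+4hk-(5k^2-k)/2$ near this point. The bound holds everywhere because $\Psi_k$ is polynomial. The domain has dimension $h(h+1)/2+2h+hk$, and the difference of these two numbers is $(h-k)(h-5k+1)/2$.

### 2) The linearized equations

For the first assertion it suffices to find one point where $d\Psi_k$ is injective. Take a decoupled point at which the ratios $\tau_i=q_i/\gamma_i$ are distinct. Let $(E,\dot\Gamma,\dot Q,\dot F)$ lie in the kernel, where $E$ is the variation of $K$.

The double poles of $\dot Y$ give $\dot\gamma_j\lambda+E_{jj}=0$ at both roots of $p_j$. So $\dot\Gamma=0$ and $E_{jj}=0$. Define

$$a_j(s)=\dot f_j-\sum_{i\ne j}\frac{E_{ij}f_i}{p_i(s)}.$$

At a root $\lambda$ of $p_j$, the residue of $\dot Y$ is a nonzero multiple of $a_j(\lambda)f_j^\top+f_ja_j(\lambda)^\top$. Hence

$$a_j(\lambda)=0\quad\text{at both roots of }p_j. \tag{D.3}$$

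Let $\pi_i(w)=(w+\kappa_i)^2-\gamma_i^2w$, so that $\pi_i(s^2)=p_i(s)p_i(-s)$. The $j$th column of $F^\top\chi$ is $f_j/p_j$ and its variation is $a_j/p_j$. Therefore

$$\dot R=\sum_j\frac{\dot q_jf_jf_j^\top+q_ja_j(s)f_j^\top+q_jf_ja_j(-s)^\top}{\pi_j(s^2)}.$$

Take the residue at a root $\lambda$ of $p_j$, use (D.3), and cancel the left factor $f_j$. This gives

$$\frac{\dot q_jf_j+q_ja_j(-\lambda)}{p_j(-\lambda)}=\sum_{i\ne j}\frac{E_{ij}q_if_i}{\pi_i(\lambda^2)}.$$

Here $p_j(-\lambda)=-2\gamma_j\lambda$, and by (D.3),

$$a_j(-\lambda)=a_j(-\lambda)-a_j(\lambda)=-2\lambda\sum_{i\ne j}\frac{E_{ij}\gamma_if_i}{\pi_i(\lambda^2)}.$$

Substituting, we find

$$\sum_{i\ne j}\frac{E_{ij}\gamma_i\gamma_j(\tau_i-\tau_j)}{\pi_i(\lambda^2)}f_i=-\frac{\dot q_j}{2\lambda}f_j. \tag{D.4}$$

Let $\lambda'$ be the other root of $p_j$. The resultant $r_{ij}=\pi_i(\lambda^2)\pi_i(\lambda'^2)$ of $\pi_i$ and $\pi_j$ is nonzero and symmetric in $i,j$. Introduce

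$$x_{ij}=\frac{E_{ij}\gamma_i\gamma_j(\tau_i-\tau_j)}{r_{ij}}=-x_{ji},\qquad t_j=\frac{\dot q_j}{2\gamma_j\kappa_j},\qquad n_j(w)=w+\kappa_j.$$

We have $1/\pi_i(\lambda^2)=(\pi_i-\pi_j)(\lambda'^2)/r_{ij}$ and $-1/\lambda=n_j(\lambda'^2)/(\gamma_j\kappa_j)$. So (D.4), taken at both roots, equates two polynomials of degree at most one in $w$ at two distinct points. Consequently,

$$\sum_{i\ne j}x_{ij}(\pi_i-\pi_j)f_i=t_jn_jf_j. \tag{D.5}$$

Next, subtracting the two equations (D.3) gives

$$\sum_{i\ne j}\frac{E_{ij}(\gamma_i-\gamma_j)}{p_i(\lambda)p_i(\lambda')}f_i=0.$$

Put

$$\rho_{ij}=p_i(-\lambda)p_i(-\lambda')=(\kappa_i-\kappa_j)^2+(\gamma_i+\gamma_j)(\gamma_i\kappa_j+\gamma_j\kappa_i)>0.$$

Since $r_{ij}=p_i(\lambda)p_i(\lambda')\rho_{ij}$, the preceding equation becomes

$$\sum_{i\ne j}\frac{b_{ij}}{\tau_i-\tau_j}f_i=0,\qquad b_{ij}=\rho_{ij}\big(\gamma_j^{-1}-\gamma_i^{-1}\big)x_{ij}=b_{ji}. \tag{D.6}$$

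If (D.5) and (D.6) force $x=0$ and $t=0$, then $E=0$ and $\dot Q=0$, and $\dot F=0$ follows from (D.3).

### 3) Three small systems

For node sets $I,J$, let $\mathcal S(I,J)$ consist of the equations

$$\sum_{i\in I\setminus\{j\}}x_{ij}(\pi_i-\pi_j)=\mathbb 1_{\{j\in I\}}\,t_jn_j,\qquad \ell_j:=\sum_{i\in I\setminus\{j\}}\frac{b_{ij}}{\tau_i-\tau_j}=0$$

for $j\in J$, together with the same equations with $I$ and $J$ exchanged. We call these the vector and scalar equations. The unknowns are the $x_{ij}$ and $t_j$ that occur in them. We view the monic quadratics $\pi_i$ as points of an affine plane, and the $n_j$ as directions in that plane.

**Lemma 6.** *For generic $(\gamma_i,\kappa_i,\tau_i)$, the system $\mathcal S(I,J)$ has only the zero solution in each of these cases:*

*(i) $|I|=|J|=5$ and $|I\cap J|=1$;*

*(ii) $|I|=|J|=5$ and $I\cap J=\emptyset$;*

*(iii) $I=J$ and $|I|=4$.*

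*Proof:* The coefficients are rational in the parameters, and injectivity of a linear system is an open condition. It is therefore enough to obtain an injective system as a limit, or an iterated limit, of linear combinations of the equations. The map $(\gamma,\kappa)\mapsto\pi$ is open for $\gamma,\kappa>0$, so the points $\pi_i$ can be moved freely.

*Case (i).* Let $I=\{0,1,2,3,4\}$ and $J=\{0,1',2',3',4'\}$. Node $0$ has two vector and two scalar equations. Choose

$$\tau_0=0,\quad\tau_4=\varepsilon,\quad\tau_1=1,\quad\tau_2=1+\varepsilon^2,\quad\tau_3=1+\varepsilon,\quad\tau_{i'}=\tau_i+\varepsilon^3.$$

The term $b_{ii'}$ cancels in $\ell_i+\ell_{i'}$. As $\varepsilon\to0$ we obtain the following limits:

- $\varepsilon^3\ell_i=0$ gives $b_{ii'}=0$ for $i=1,\dots,4$.
- The two scalar equations at $0$, multiplied by $\varepsilon$, give $b_{40}=b_{04'}=0$.
- $\varepsilon^2(\ell_2+\ell_{2'})=0$ gives $b_{12'}+b_{21'}=0$.
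- $\varepsilon(\ell_3+\ell_{3'})=0$ gives $b_{13'}+b_{23'}+b_{31'}+b_{32'}=0$.

Take $\gamma_i\ne\gamma_{i'}$ and $\gamma_4,\gamma_{4'}\ne\gamma_0$, so that the first six equations are equivalent to the vanishing of the corresponding $x$. Multiply the last two by $\gamma_1$ and let $\gamma_1\to0$. The numbers $\rho_{1j}$ have positive limits, so we arrive at

$$x_{11'}=x_{22'}=x_{33'}=x_{44'}=x_{40}=x_{04'}=x_{12'}=x_{13'}=0.$$

Choose the nine limiting points with no three collinear and with $\pi_2-\pi_0$ parallel to $n_0$. To do so, fix $\pi_0$ and $\pi_2$ first, take $\pi_1=(w+\kappa_1)^2$ off their line, and choose the others generically.

At a node other than $0$, a vector equation with at most two remaining unknowns forces them to vanish. Apply the vector equations in this order:

| Node | Unknowns forced to vanish |
|---|---|
| $1$ | $x_{14'},\ x_{10}$ |
| $4'$ | $x_{24'},\ x_{34'}$ |
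| $0$, sum over $I$ | $x_{30}$ |
| $3$ | $x_{31'},\ x_{32'}$ |
| $2'$ | $x_{42'},\ x_{02'}$ |
| $4$ | $x_{41'},\ x_{43'}$ |
| $1'$ | $x_{21'},\ x_{01'}$ |
| $3'$ | $x_{23'},\ x_{03'}$ |
| $2$ | $x_{20}$ |
| $0$ | $t_0$ |

In the third row the equation reads $x_{20}(\pi_2-\pi_0)+x_{30}(\pi_3-\pi_0)=t_0n_0$, and only the middle term is not parallel to $n_0$. All $25$ unknowns have now been shown to vanish.

*Case (ii).* Start from parameters for which (i) holds. Replace node $0$ in $J$ by a new node $0'$ with parameters $(\gamma_0,\kappa_0+\alpha,\tau_0+\alpha)$. Then $b_{00'}=0$ identically, and $(\pi_{0'}-\pi_0)/\alpha\to2n_0$ as $\alpha\to0$. With the rescaled unknown $t_0=2\alpha x_{00'}$, the system converges to that of case (i).

*Case (iii).* Take $\tau=(0,\varepsilon,1,1+\varepsilon)$, with $\gamma_1\ne\gamma_2$ and $\gamma_3\ne\gamma_4$. As $\varepsilon\to0$, the scalar equations give $x_{12}=x_{34}=0$.

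Choose $\pi_3-\pi_1$ to be a small nonzero multiple of $n_1$. Then $\kappa_3\ne\kappa_1$, so this difference is not parallel to $n_3$. Choose $\pi_2,\pi_4$ generically, so that no other $\pi_i-\pi_j$ is parallel to $n_j$. Read the vector equation at $j$ modulo $n_j$, for $j=1,4,2,3$ in turn. This gives $x_{14}=0$, $x_{24}=0$, $x_{23}=0$ and $x_{13}=0$. Then all $t_j$ vanish. ∎

### 4) Assembly

Let $h=5k-1$. Divide the hidden nodes into groups $I_1,\dots,I_{k-1}$ of size five and a group $J$ of size four. Mark one node $o_a$ in each $I_a$. For $a<k$, let column $a$ of $F$ be the indicator of $I_a$. Let column $k$ be the indicator of $J\cup\{o_1,\dots,o_{k-1}\}$. Take generic node parameters, and read (D.5) and (D.6) component by component.

1. For $a<b<k$, component $a$ at the nodes of $I_b$ and component $b$ at the nodes of $I_a$ form $\mathcal S(I_a,I_b)$. By Lemma 6(ii), $x$ vanishes between different groups of size five.
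2. Given step 1, component $a$ at the nodes of $J\cup\{o_a\}$ and component $k$ at the nodes of $I_a$ form $\mathcal S(I_a,J\cup\{o_a\})$. By Lemma 6(i), $x$ vanishes between these two sets, and $t_{o_a}=0$.
3. The remaining unknowns lie within the four-node sets $I_a\setminus\{o_a\}$ and $J$. Components $a$ and $k$, respectively, give the systems of Lemma 6(iii), so these unknowns vanish too.

Thus $d\Psi_k$ is injective at this point. For smaller $h$, delete nodes from the construction. A solution of the smaller system (D.5)–(D.6) extends by zeros to a solution of the larger one, so it is zero as well. ∎

## Appendix E: Proof of Proposition 5

*Part (i).* By (7), knowing $G$ is the same as knowing $H_{\mathcal{OO}}$ and $Y$. If $k\ge h$, then $F$ has rank $h$ almost everywhere. The leading coefficient of $Y'=Y$ gives $F'^\top F'=F^\top F$. So the competing grid has $h$ hidden generators, and $F'=WF$ with $W$ orthogonal. As $F$ has a right inverse, $\chi=W^\top\chi'W$. This is (A.2), and as in Appendix A the matrix $W$ is a permutation.

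If $h\ge k+2$, repeat Appendix D.1 with only $(\lambda,y_\lambda)$ and (D.1). Each coordinate vector now needs to occur only once. The map $(K,\Gamma,F)\mapsto Y$ has rank at most $2h+2hk-k(k+1)/2$ on a domain of dimension $h(h+1)/2+h+hk$. Its generic fiber therefore has dimension at least $(h-k)(h-k-1)/2>0$. We conclude as in Theorem 1(a).

*Part (ii).* Write $D=\gamma M$. Suppose first that $k\ge N/3$ and $N\ge19$. Then $k\ge7$ and $h\le2k\le(k-1)(k-2)/2$.

Proposition 3 remains valid in this class. In the example of Appendix C, take all $\gamma_i=\gamma$ and leave a spanning tree undivided. The tree edges force all $c_a$ to be equal. The remainder for a subdivided edge then has denominator $p_j$, so it vanishes. Hence a scaled competing grid has the same visible parameters and the same $\gamma$, $Y$ and $R$.

Put $u=s^2+\gamma s$ and $\bar u=s^2-\gamma s$. Generically, $Y=F^\top(uI+K)^{-1}F$ has $h$ distinct poles in $u$. Matching residues, and choosing the signs of the orthonormal eigenvectors of $K'$ accordingly, gives a unique orthogonal $W$ with $K'=WKW^\top$ and $F'=WF$. The equality $R'=R$ becomes

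$$F^\top\chi(s)X\chi(-s)F=0,\qquad X=W^\top Q'W-Q. \tag{E.1}$$

For generic $(K,F)$, the only symmetric solution is $X=0$. To check this, take a decoupled point whose rows $f_i$ are coordinate vectors, each used at most twice. An entry of (E.1) then involves a block of $X$ of size at most $2\times2$. Clear denominators. Since the $\kappa_i$ are distinct and $1,u,\bar u,u\bar u$ are linearly independent, that block vanishes.

Thus $Q'=WQW^\top$. Generically $Q$ has distinct diagonal entries, so $W$ is a signed permutation. The signs of $F$ and $F'$ make it a permutation.

Now suppose $k<N/3$, so $h>2k$. Since $\Gamma$ is scalar, (D.2) holds with any symmetric $X$ in place of $Q$. By the argument of Appendix D.1, the linear map in (E.1) has rank at most $2hk-(2k^2-k)$. Its kernel therefore has dimension at least $(h-2k)(h-2k+1)/2>0$.

For small $X$ in this kernel, write $Q+X=W^\top Q'W$ with $Q'$ diagonal and $W$ orthogonal and close to $I$. Then $(WKW^\top,\gamma I,Q',WF)$, with the same visible parameters, defines a grid with the same $\Phi$. The last two properties in (P) remain generic in this class. By them, the pair $(WKW^\top,WF)$ determines $W$ and $Q'$, hence $X$. Distinct $X$ therefore give distinct $A_d$. ∎
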